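# How slowly may the dimension of the logistic classifier grow? Sharp lower bounds for heavy-tailed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logistic classifier fitted by maximum likelihood on non-random $k_n$-dimensional subspaces of a Hilbert space, for a correct model and a covariate of full rank. If the covariate has a finite first moment, then $k_n\to\infty$ and $k_n/n\to0$ give consistency. No weaker tail bound is enough, even if the dimension is chosen with hindsight. Without a first moment, the method can also fail because the dimension grows too slowly. Take the Fourier basis, a symmetric $\alpha$-stable Lévy process, and $k_n\to\infty$ with $k_n/n\to0$. Then the classifier is consistent for every parameter if and only if $k_n/\log\log n\to\infty$ when $\alpha=1$, and if and only if $k_n/\log n\to\infty$ when $1/2<\alpha<1$. For an integrable curve plus one symmetric jump of arbitrary law at a uniform time, we find the threshold for consistency of the estimated probabilities, with its exact constant.

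**Keywords and phrases:** Classification, functional data analysis, heavy tails, inconsistency, method of sieves.

## 1. Introduction

Logistic regression is a standard way to classify functional data. The curves are expanded in a basis, $k$ coefficients are kept, and an ordinary logistic model is fitted to them. The basic theoretical question is which distributions of the curve $X$, and which sequences $k=k_n$, make this procedure consistent.

Kazakeviciute & Olivo (2018) proved consistency when $X$ has full rank and a fourth moment and satisfies a uniform integrability condition. They required $k_n\to\infty$, $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$, where $\tau_k$ is the smallest eigenvalue of the second moment form on the $k$th subspace. Their simulations suggested that the last condition can be relaxed. All their conditions on the dimension hold once $k_n$ diverges slowly enough, as is usual for sieves (Geman & Hwang (1982)).

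In this work we determine how far the moment assumption can be reduced and what happens beyond that point. The fourth moment can be replaced by the first, with no eigenvalue or uniform integrability condition, and the first moment is the exact limit. Our main results concern processes with jumps that lie beyond this limit. For them the Fourier basis requires a *minimal* growth rate of $k_n$, which we identify. For example, with a Cauchy process and any nonzero parameter that vanishes near the end of the time interval, however smooth, the classifier is inconsistent if $k_n\to\infty$ and $k_n=O(\log\log n)$. It is consistent if $k_n/\log\log n\to\infty$ and $k_n/n\to0$.

Several later works are related. Candès & Sur (2020) and Chardon, Lerasle & Mourtada (2024) describe the maximum likelihood estimate in growing dimension for Gaussian or regular light-tailed designs. Berrendero, Bueno-Larraz & Cuevas (2023) study its non-existence for functional data. In our results on jump processes the estimate exists with probability tending to one, so the failure has another cause. Kalogridis (2023) treats divergence-based estimates for bounded covariates. The nearest positive result is Theorem 3.1(a) of Boente & Valdora (2023): sieve estimates with a *bounded* loss are consistent when $k_n\to\infty$ and $k_n/n\to0$, without moments. It does not cover the likelihood, and our results show that it cannot be extended to it.

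Two known phenomena lie behind our examples. Maximum likelihood on a sieve needs approximation in a Kullback–Leibler sense and can fail on a slightly wrong model (Wong & Shen (1995), Birgé (2006)). Also, added outliers can drive the finite-dimensional logistic estimate to zero (Croux, Flandre & Haesbroeck (2002)). Here the model is correct, and it is the truncation that turns observations into outliers. We know of no earlier sharp lower bound on the growth of $k_n$ for this classifier.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in Section 5.

## 2. Consistency and inconsistency

Let $E$ be an infinite-dimensional separable Hilbert space. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in E\times\{-1,1\}$, where
$$\mathsf P(Y=1\mid X)=p_{\theta_0}(X),\qquad p_\theta(x)=\frac1{1+e^{-\langle\theta,x\rangle}},\qquad\theta_0\in E.$$
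A bar denotes the average over the sample, and $v^\pm=\max(\pm v,0)$. Put
$$\ell(v)=\log(1+e^{-v}),\qquad M_n(\theta)=\overline{\ell(Y\langle\theta,X\rangle)},\qquad M(\theta)=\mathsf E\,\ell(Y\langle\theta,X\rangle).$$
Fix an orthonormal basis $(e_j)$ and let $E_k=\operatorname{span}(e_1,\dots,e_k)$. Let $\hat\theta_{kn}$ be the minimizer of $M_n$ on $E_k$, or $0$ if there is no unique minimizer. Write $\hat\theta=\hat\theta_{k_nn}$.

The *logistic estimate* is consistent if $\mathsf E|p_{\hat\theta}(X)-p_{\theta_0}(X)|\to0$. Let $\operatorname{err}(\theta)$ be the error probability of the rule that predicts $1$ exactly when $\langle\theta,x\rangle>0$. The *logistic classifier* is consistent if $\mathsf E\operatorname{err}(\hat\theta)\to\operatorname{err}(\theta_0)$. The first property implies the second. We use two assumptions.

- **(FR)** $\mathsf P(\langle\theta,X\rangle=0)=0$ for every $\theta\ne0$.
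- **(K)** $k_n\to\infty$ and $k_n/n\to0$.

**Theorem 1.** *Let the basis be arbitrary.*

*(a) If (FR) and (K) hold and $\mathsf E\|X\|<\infty$, the logistic estimate is consistent.*

*(b) Let $R$ be a nonnegative real random variable with $\mathsf ER=\infty$, and let $0<\delta<1/2$. There exist $\theta_0$ and $X=G+W$ satisfying (FR), with $G$ Gaussian and $\|W\|$ stochastically at most $R$, such that $\operatorname{err}(\theta_0)\le\delta$ and*
$$\mathsf P\big(\operatorname{err}(\hat\theta_{kn})\ge\tfrac12-\delta\ \text{ for all }k\ge1\big)\to1 .$$

Part (a) follows from standard empirical process tools. We include it to show that part (b) is sharp.

Now let $E=L^2[0,1]$. The Fourier basis is $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$, and the Haar basis is taken in its usual order. We consider curves with a jump.

- **(J)** $X=Z+J1_{[S,1]}$, where $\mathsf E\|Z\|<\infty$, $J$ is a real random variable, and $S$ is uniform on $(0,1)$ and independent of $(Z,J)$.
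- **(Sym)** $(Z,-J)$ has the same law as $(Z,J)$.

Here $Z$ and $J$ may be dependent. Define
$$\kappa_n(\epsilon)=\mathsf E\min\Big(e^{-\epsilon k_n}|J|,\ \frac n{k_n}\Big),\qquad\kappa=\sup_{\epsilon>0}\ \limsup_{n\to\infty}\kappa_n(\epsilon).$$
We call $\theta_0$ *truncated* if $\theta_0\neq0$ and $\theta_0$ vanishes almost everywhere in a neighbourhood of $1$.

**Theorem 2.** *Assume (FR), (K) and (J).*

*(a) With the Fourier basis and $\kappa<2$, the logistic estimate is consistent for every $\theta_0$.*

*(b) With the Fourier basis, (Sym) and $\kappa>2$, it is inconsistent for every truncated $\theta_0$.*

*(c) With the Haar basis, it is consistent for every $\theta_0$, whatever the value of $\kappa$.*

For stable processes the failure extends from the probabilities to the classifier.

**Theorem 3.** *Let $X$ be a symmetric $\alpha$-stable Lévy process with $1/2<\alpha\le1$. Take the Fourier basis and assume (K). Put $a_n=\log\log n$ if $\alpha=1$, and $a_n=\log n$ if $\alpha<1$.*

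*(a) If $k_n/a_n\to\infty$, the logistic estimate and classifier are consistent for every $\theta_0$.*

*(b) Otherwise both are inconsistent for every truncated $\theta_0$.*

## 3. Examples

Throughout the rest of the paper, put $\mu(T)=\mathsf E\min(|J|,T)$. With $k=k_n$,
$$\kappa_n(\epsilon)=e^{-\epsilon k}\mu(T_n(\epsilon)),\qquad\text{where }T_n(\epsilon)=e^{\epsilon k}n/k.\tag{1}$$
In both examples $Z$ is a Brownian motion and $J$ is symmetric and independent of $Z$, so (FR), (J) and (Sym) hold. We assume (K) and use the Fourier basis.

**Example 1.** Integrating the tail in (1) gives the following orders of magnitude.

| $\mathsf P(\lvert J\rvert>t)$ | $\kappa_n(\epsilon)$ | $a_n$ |
|---|---|---|
| $t^{-1}$ | $e^{-\epsilon k}(\epsilon k+\log(n/k))$ | $\log\log n$ |
| $t^{-\alpha}$, $0<\alpha<1$ | $e^{-\alpha\epsilon k}(n/k)^{1-\alpha}$ | $\log n$ |
| $(\log t)^{-\gamma}$, $\gamma>0$ | $(n/k)(\epsilon k+\log(n/k))^{-\gamma}$ | $n^{1/(1+\gamma)}$ |

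In each row $\kappa=0$ if $k_n/a_n\to\infty$. Otherwise $\kappa=\infty$, as one sees by passing to a subsequence with $k_n=O(a_n)$ and letting $\epsilon$ be small. So the estimate is consistent for all $\theta_0$ exactly when $k_n/a_n\to\infty$. In particular, every power of $n$ with exponent in $(0,1)$ occurs as the threshold.

**Example 2.** Let $\mathsf P(|J|>t)\sim1/\log\log t$ and $k_n\sim cn/\log n$. Then $\mu(T)\sim T/\log\log T$ and $\kappa=1/c$. The estimate is consistent for all $\theta_0$ if $c>1/2$. It is inconsistent for all truncated $\theta_0$ if $c<1/2$.

## 4. Discussion

The constant $2$ has a simple informal explanation. A very large jump at time $s$ prescribes the sign of $\int_s^1\hat\theta$, up to an exponentially small error. Where jumps do not affect the label, these signs are fair coins, and $\kappa k$ of them change sign about $\kappa k/2$ times. The Fourier space can follow about $k$ sign changes per unit length. The same factor appears in the separating capacity of Cover (1965). Above the threshold the fitted function must be exponentially small on that region, and analyticity spreads this smallness to times that do affect the label. The Haar basis has no such rigidity.

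We leave the case $\kappa=2$ open. Theorem 2(b) concerns the estimate only. Stable processes with $\alpha\le1/2$ are not covered, because their second largest jump is not integrable. We have not treated an intercept or data-dependent bases.

## 5. Proofs

Except in the proof of Theorem 1(b), $k$ stands for $k_n$. "With high probability" means with probability tending to one. Asymptotic inequalities are asserted for all large $n$.

### 5.1. Facts from probability theory and analysis

**(F1)** If $f$ ranges over a $k$-dimensional space of functions and $\phi$ is a fixed function with values in $[-\infty,\infty]$, the sets $\{f>\phi\}$ have Vapnik–Chervonenkis dimension at most $k+1$. The expected maximal difference between their empirical and true probabilities is at most $C\sqrt{k/n}$ (Devroye & Lugosi (2001), Chapters 3–4).

**(F2)** An $n\times n$ matrix of independent standard normal entries has norm at most $3\sqrt n$ with high probability (Davidson & Szarek (2001), Theorem II.13).

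**(F3)** (Efron–Stein.) If $N$ is a function of independent variables and $N_i$ does not depend on the $i$th, then $\operatorname{Var}N\le\sum_i\mathsf E(N-N_i)^2$ (Boucheron, Lugosi & Massart (2013), Theorem 3.1).

**(F4)** (Remez.) Trigonometric polynomials below are real and have period $1$. If one of degree at most $m$ is bounded in modulus by $1$ outside a subset of $[0,1)$ of measure $v\le1/4$, it is bounded by $e^{8\pi mv}$ everywhere (Borwein & Erdélyi (1995), Theorem 5.1.2).

**(F5)** Let $0<u<1$, let $\omega$ be the harmonic measure of the unit disc at $-u$, and let $g(t)=\log\frac{1+ut}{|t+u|}$. If $f$ is holomorphic near the closed disc and vanishes at distinct points $t_j\in(-1,1)$, then
$$\log|f(-u)|\le\int\log|f|\,d\omega-\sum_jg(t_j).$$
Moreover $\int\pi|\operatorname{Im}w|\,d\omega(w)=\int_{-1}^1g(t)\,dt$. Both statements follow from the Poisson–Jensen formula (Ransford (1995), Theorem 4.5.1). For the second, note that the Riesz measure of $\pi|\operatorname{Im}w|$ is Lebesgue measure on the real axis.

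We also use repeatedly that $\ell$ is decreasing and $1$-Lipschitz, and that $\ell(v)\ge v^-$.

### 5.2. The function $M_n(\theta)$

**Proposition 1.** *Under (FR) and (K), with high probability $M_n$ has a unique minimizer on $E_k$. If also $\mathsf P(\inf_{E_k}M_n>M(\theta_0)+\eta)\to0$ for every $\eta>0$, the logistic estimate is consistent.*

*Proof.* By (FR), every $\theta\neq0$ satisfies
$$\mathsf P(Y\langle\theta,X\rangle<0)\ge\mathsf E\min(p_{\theta_0}(X),1-p_{\theta_0}(X))>0.$$
By (F1), with high probability every nonzero $\theta\in E_k$ has $Y_i\langle\theta,X_i\rangle<0$ for some $i$. Then $M_n$ is strictly convex on $E_k$ and tends to infinity along every ray. This proves the first claim.

For the second we average the two likelihoods, as in van de Geer (2000), Chapter 4. Put $q_\theta=e^{-\ell(Y\langle\theta,X\rangle)}$ and $h_\theta=\log\frac{q_\theta+q_{\theta_0}}{2q_{\theta_0}}$. Then $-\log2\le h_\theta\le-\log q_{\theta_0}$, and the upper bound has mean $M(\theta_0)\le\log2$. For fixed $t$, the sets $\{h_\theta>t\}$ have the form in (F1). Hence
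$$\mathsf E\sup_{\theta\in E_k}|\overline{h_\theta}-\mathsf Eh_\theta|\le\int_{-\log2}^\infty\min\big(C\sqrt{k/n},\,2\mathsf P(-\log q_{\theta_0}>t)\big)dt\to0 .$$
Concavity of the logarithm gives $\overline{h_{\hat\theta}}\ge\frac12(M_n(\theta_0)-M_n(\hat\theta))\ge-o_p(1)$. Pinsker's inequality gives $\mathsf Eh_\theta\le-\frac12\mathsf E(p_\theta(X)-p_{\theta_0}(X))^2$ for every $\theta$. These three bounds imply consistency. □

### 5.3. Proof of Theorem 1

For (a), let $\theta_k$ be the projection of $\theta_0$ on $E_k$. Then $M_n(\theta_k)\le M_n(\theta_0)+\|\theta_k-\theta_0\|\,\overline{\|X\|}$, and Proposition 1 applies. We turn to (b).

*Step 1: the construction.* Let $\gamma=\delta/3$ and $c_j=\gamma2^{-j}$. We shall choose $B>0$, numbers $t_0<t_1<\cdots$ and integers $3\le m_1<m_2<\cdots$, in this order.

The coordinates $G_i$ of $G$ are independent centred normal variables. Their variances are $1$ for $i=1,2$, $2^{-j}$ for $i=m_j$, and $2^{-i}$ otherwise. Put
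$$\theta_0=B\Big(\gamma e_1+e_2+\sum_jc_je_{m_j}\Big),\qquad w_j=\tfrac12(c_je_2-e_{m_j}).$$
Take $G$, $R$ and a fair sign $\xi$ independent. Set $W=\xi Rw_j$ if $R\in I_j=(t_{j-1},t_j]$, and $W=0$ if $R$ lies in no $I_j$. Then $\|W\|\le R$, and $X=G+W$ satisfies (FR). Since $w_j\perp\theta_0$, the pair $(G,Y)$ is independent of $(R,\xi)$.

Both $\operatorname{err}(\theta_0)$ and the law of $(G_1,Y)$ depend only on $B$ and $\gamma$. Fix $B$ so large that $\operatorname{err}(\theta_0)\le\delta$. As $\mathsf EYG_1>0$, there are $t,c>0$ with $M(te_1)\le\log2-3c$. Choose $t_0$ with $\mathsf P(R>t_0)<c$. Using $\mathsf ER=\infty$, choose $t_j$ with $c_j\mathsf ER1_{\{R\in I_j\}}\ge8j$.

The two averages
$$A^\pm_{jn}=\tfrac12c_j\,\overline{R1_{\{R\in I_j,\ \xi Y=\pm1\}}}$$
have means at least $2j$, and their laws do not depend on $(m_j)$. So there is $N_j$ such that $\mathsf P(\min_\pm A^\pm_{jn}<j)\le1/j$ for $n\ge N_j$. Finally choose $m_j\ge N_{j+1}$.

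*Step 2: the estimate ignores $e_2$.* Define $j=j(n)$ by $m_{j-1}\le n<m_j$. Then $j\to\infty$ and $n\ge N_j$. Let $s(\theta)$ be the standard deviation of $\langle\theta,G\rangle$. With high probability all of the following hold:

- $A^\pm_{jn}\ge j$;
- $\overline{|\langle\theta,G\rangle|}\le3s(\theta)$ for all $\theta\in E_n$, by (F2);
- at most $cn$ of the $W_i$ are nonzero;
- $M_n(te_1)\le\log2-2c$.

On this event let $\theta=\hat\theta_{kn}\ne0$ for some $k$. Uniqueness of the minimizer forces $k\le n$, and $M_n(\theta)\le\log2-2c$. Suppose that $|\langle\theta,e_2\rangle|>\gamma s(\theta)$. Since $\theta\perp e_{m_j}$,
$$\log2\ge M_n(\theta)\ge\overline{(Y\langle\theta,W\rangle)^-}-3s(\theta)\ge(j\gamma-3)s(\theta).$$
Thus $3s(\theta)<c$. The observations with $W_i=0$ now give $M_n(\theta)\ge(1-c)\log2-3s(\theta)>\log2-2c$, a contradiction. Hence $|\langle\theta,e_2\rangle|\le\gamma s(\theta)$.

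*Step 3: the error.* We have $\langle\theta_0,G\rangle=B(G_2+G')$, where $G'$ is independent of $G_2$ and has standard deviation at most $2\gamma$. So the correlation $r$ of $\langle\theta,G\rangle$ and $\langle\theta_0,G\rangle$ satisfies $|r|\le3\gamma=\delta$.

By Pinsker's inequality, their joint law is within $\frac12\sqrt{-\log(1-r^2)}\le\delta$ of the product law in total variation. Under the product law, $Y$ would be a fair sign independent of $\langle\theta,X\rangle$. Therefore $\operatorname{err}(\theta)\ge1/2-\delta$. Finally, $\operatorname{err}(0)=1/2$. □

### 5.4. Sign patterns

From now on $E=L^2[0,1]$. To each $\theta$ we attach $\Theta(s)=\int_s^1\theta$, with matching indices. Then $\|\Theta\|_\infty\le\|\theta\|$ on $[0,1]$, and under (J)
$$\langle\theta,X\rangle=\langle\theta,Z\rangle+J\Theta(S).$$
We generate $Y$ so that $\mathsf P(Y=1\mid Z,J,S)=p_{\theta_0}(X)$. The Fourier space $E_k$ contains all trigonometric polynomials of degree at most $(k-1)/2$, and its elements have degree at most $k/2$.

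Let $L=\lfloor k^{1/3}\rfloor$, and call the intervals $[(l-1)/L,l/L)$, $1\le l\le L$, *blocks*. A *signed set* is a finite set $\Sigma\subset(0,1)$ with signs $\sigma(s)=\pm1$, such that the points of $\Sigma\cup\{0,1\}$ are at least $k^{-3}$ apart. A *sign change in a block* is a pair of consecutive points of $\Sigma$ that lie in the block and have opposite signs.

**Lemma 1.** *Fix $\beta>0$. Let a signed set have at most $\beta k/L$ sign changes in each block. For large $k$ there is a trigonometric polynomial $D$ of degree at most $(\beta k+5L)/2$ such that*
$$D(1)=0,\qquad\sigma D\ge1\text{ on }\Sigma,\qquad\|D\|_\infty\le\exp(C_\beta k^{2/3}\log k).$$

*Proof.* Place a node midway between any two consecutive points of $\Sigma$ with opposite signs. Add the node $0$ once or twice, so that the total is even. Each block now has at most $d=\lfloor\beta k/L\rfloor+4$ nodes. In each block pick a point at distance at least $k^{-3}/2$ from $\Sigma$, and add it an even number of times, so that the block has $d$ or $d+1$ nodes.

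The number of nodes $t_j$ is even and at most $\beta k+5L$. So $D_0(s)=\prod_j2\sin\pi(s-t_j)$ is a trigonometric polynomial of the required degree, and $D_0(1)=0$. On $(0,1)$ it changes sign exactly at the midpoints. Hence $\sigma D_0$ has constant sign on $\Sigma$.

Let $\phi(v)=\max(\log|2\sin\pi v|,-3\log k)$. Then $\log|D_0(s)|\le\sum_j\phi(s-t_j)$, with equality on $\Sigma$. Since $\int_0^1\log|2\sin\pi v|\,dv=0$, we have $\int_0^1\phi=O(k^{-3})$. The supremum of $|\phi|$ and its variation over a period are $O(\log k)$.

A sum of $\phi(s-t_j)$ over one node from each block differs from $L\int_0^1\phi$ by at most this variation. Split the nodes into $d$ such groups and at most $L$ remaining nodes. This gives, uniformly in $s$,
$$\Big|\sum_j\phi(s-t_j)\Big|=O((d+L)\log k)=O(k^{2/3}\log k).$$
A suitable multiple of $D_0$ is the required polynomial. □

**Lemma 2.** *Let each observation be marked with probability $\rho$, independently of its time $S_i$, where $n\rho=O(k)$. Let marked observations carry signs $\sigma_i$, the triples (time, mark, sign) being i.i.d. Put $\chi(s)=\mathsf E(\sigma\mid S=s,\text{ marked})$ and fix $\eta>0$. With high probability:*

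- *the marked times form a signed set;*
- *each block has at most $(n\rho/2+\eta k)/L$ sign changes;*
- *each block on which $\chi=0$ has at least $(n\rho/2-\eta k)/L$ sign changes.*

*Proof.* The separation requirement fails with probability $O(k^2\cdot k^{-3})$. The number $N$ of sign changes in a block $I$ has mean
$$n(n-1)\rho^2\iint_{s<t,\ s,t\in I}(1-\rho(t-s))^{n-2}\,\frac{1-\chi(s)\chi(t)}2\,ds\,dt .$$
If $\chi=0$ on $I$, this is half the expected number of consecutive marked pairs in $I$. It therefore lies between $(n\rho/L-1)/2$ and $n\rho/(2L)$.

The function $v\mapsto((1-\rho|v|)^+)^{n-2}$ is a power of a characteristic function, so it is positive definite. Hence the term with $\chi$ can only decrease the mean.

Deleting an observation changes $N$ by at most $2$, and only if that observation is marked with time in $I$. By (F3), $\operatorname{Var}N\le4n\rho/L$. Chebyshev's inequality and a union bound over the blocks give a failure probability $O(L^2/k)\to0$. □

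### 5.5. Proof of Theorem 2(a) and (c)

We need an approximation that nearly preserves signs, in the spirit of copositive approximation (see Kopotun et al. (2011)).

**Lemma 3.** *Take the Fourier basis. For every $\theta_0$ and $\eta>0$ there is $\epsilon>0$ such that, for large $k$, some $\theta_k\in E_k$ satisfies*
$$\|\theta_k-\theta_0\|\le\eta,\qquad\Theta_k=V_k+R_k,\qquad\|R_k\|_\infty\le e^{-4\epsilon k},$$
*where $V_k(s)$ lies between $0$ and $\Theta_0(s)$ for all $s\in[0,1]$. In particular $\|V_k-\Theta_0\|_\infty\le2\eta$. For the Haar basis the same holds with $R_k=0$.*

*Proof.* Given $a>0$, choose $0<r\le\min(a,1/4)$ such that $|\Theta_0(s)-\Theta_0(t)|\le a$ when $|s-t|\le r$. Put $\theta^a=\theta_01_{\{|\Theta_0|>a\}}1_{(r,1)}$. The derivative of $\Theta_0$ vanishes almost everywhere on $\{\Theta_0=0\}$, so $\theta^a\to\theta_0$ as $a\to0$. Fix $a$ with $\|\theta^a-\theta_0\|\le\eta/2$.

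Extend $\theta^a$ periodically and let $\Theta^a(s)=\int_s^1\theta^a$ for all real $s$. On $[r,1]$ we have $\Theta^a=\operatorname{sign}(\Theta_0)(|\Theta_0|-a)^+$. Also $\Theta^a$ is constant on $[-r,r]$ and zero on $[1-r,1+r]$. By the choice of $r$,
$$\Theta^a(s-v)\text{ lies between }0\text{ and }\Theta_0(s)\qquad(0\le s\le1,\ |v|\le r).\tag{2}$$

For the Fourier basis let $m=\lfloor(k-1)/2\rfloor$ and $H(v)=c_m\cos^{2m}\pi v$, where $c_m=O(\sqrt m)$ makes the integral over a period equal to $1$. The periodic convolution $\theta_k=\theta^a*H$ belongs to $E_k$ and tends to $\theta^a$. Moreover,
$$\Theta_k(s)=\int_{-1/2}^{1/2}\big(\Theta^a(s-v)-\Theta^a(1-v)\big)H(v)\,dv .$$
Let $V_k$ be the part of this integral over $|v|\le r$. There $\Theta^a(1-v)=0$, so (2) gives the required property of $V_k$. The remaining part is $O(\sqrt m\cos^{2m}\pi r)$.

For the Haar basis let $\theta_k$ be the projection of $\theta^a$. Then $\Theta_k$ interpolates $\Theta^a$ linearly on a partition of mesh at most $2/k$, and (2) applies directly. □

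*Proof of Theorem 2(a) and (c).* Put $U=YJ\Theta_0(S)$. Then
$$\mathsf EU^-\le M(\theta_0)+\|\theta_0\|\,\mathsf E\|Z\|<\infty.\tag{3}$$
Fix $\eta\in(0,1)$ and apply Lemma 3. We have $YJV_k(S)\ge U-\min(U^+,2\eta|J|)$, and so
$$\ell\big(Y\langle\theta_k,Z\rangle+YJV_k(S)\big)\le\Lambda_\eta:=\ell\big(Y\langle\theta_0,Z\rangle+U-\min(U^+,2\eta|J|)\big)+\eta\|Z\| .$$
Since $\Lambda_\eta\le\log2+U^-+(\|\theta_0\|+1)\|Z\|$, dominated convergence gives $\mathsf E\Lambda_\eta\to M(\theta_0)$ as $\eta\to0$. By Proposition 1 it suffices to show that $\inf_{E_k}M_n\le\overline{\Lambda_\eta}+o_p(1)$. For the Haar basis $M_n(\theta_k)\le\overline{\Lambda_\eta}$, which proves (c).

For (a), choose $\beta$ with $\kappa/2<\beta<1$, and let $T=T_n(\epsilon)$. Mark the observations with $|J_i|>T$ and give them the signs of $Y_iJ_i$. Then $n\rho\le k\kappa_n(\epsilon)$. By Lemma 2, with high probability Lemma 1 provides a polynomial $D$ for these signs. As $\beta<1$,
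$$\theta^*=\theta_k-e^{-4\epsilon k}D'\in E_k,\qquad\Theta^*=V_k+(R_k+e^{-4\epsilon k}D).$$
At a marked time the bracket is zero or has the sign of $Y_iJ_i$, so it cannot increase the loss. Everywhere its modulus is at most $e^{-3\epsilon k}$. Using $\|D'\|\le\pi k\|D\|_\infty$, we obtain
$$M_n(\theta^*)\le\overline{\Lambda_\eta}+e^{-3\epsilon k}\,\overline{\|Z\|}+e^{-3\epsilon k}\,\overline{\min(|J|,T)} .$$
The middle term is $o_p(1)$, and by (1) the last term has mean $e^{-2\epsilon k}\kappa_n(\epsilon)\to0$. □

### 5.6. Proof of Theorem 2(b)

In this subsection the basis is the Fourier basis, (J) and (Sym) hold, $\mathsf P(J\ne0)>0$, and $\theta_0$ is truncated. Put $b=\sup\{s:\Theta_0(s)\ne0\}\in(0,1)$, and call a block *quiet* if it lies in $(b,1)$.

When $S>b$, the conditional law of $Y$ depends only on $Z$. By (Sym), $\sigma=\operatorname{sign}(YJ)$ is then a fair sign, conditionally on $S$ and $|J|\neq0$. Define
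$$Q_n(\theta)=\overline{(YJ\Theta(S))^-}.$$
We call $\Theta$ *$(\lambda,\Delta)$-pinned* if $\sigma\Theta\ge-\Delta$ on some signed set that has at most $3k/L$ sign changes in every block and at least $\lambda k/L$ in every quiet block.

**Lemma 4.** *Let $T=T_n>0$ be non-random.*

*(i) If $1<\lambda<\lambda'\le2$ and $n\mathsf P(|J|>T)\ge2\lambda'k$, then with high probability every $\Theta$ is $(\lambda,\,nQ_n(\theta)/T)$-pinned.*

*(ii) If $n\mu(T)/(k^2T)\to\infty$, then with high probability every $\Theta$ is $(3/2,\,32kQ_n(\theta)/\mu(T))$-pinned.*

*Proof.* (i) Mark the observations with $|J_i|>T$, thinning them independently so that $n\rho=2\lambda'k$. Lemma 2 gives the required numbers of sign changes. Each marked observation satisfies $T(\sigma_i\Theta(S_i))^-\le nQ_n(\theta)$.

(ii) Let $q=\lceil k/L\rceil$ and cut each quiet block into $4q$ equal cells. Their length is at least $1/(8k)$. Keep the odd-numbered cells, at most $4k$ in all, and give them alternating signs $\sigma_I$. For a kept cell $I$ put
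$$W_I=\overline{\min(|J|,T)1_{\{S\in I,\ \sigma=\sigma_I\}}}.$$
Then $\mathsf EW_I\ge\mu(T)/(16k)$ and $\operatorname{Var}W_I\le T\,\mathsf EW_I/n$. By Chebyshev's inequality, all $W_I$ are at least $\mu(T)/(32k)$, except with probability $O(k^2T/(n\mu(T)))$.

On this event, for any $\theta$, each kept cell contains a point $s$ with $(\sigma_I\Theta(s))^-\le Q_n(\theta)/W_I$. Taking one such point from each kept cell gives a signed set with $2q-1$ sign changes in each quiet block and none in the other blocks. □

The next proposition is the main step. It shows that a pinned function is also small to the left of $b$.

**Proposition 2.** *Let $\lambda>1$ and $\epsilon>0$. Let $\theta_n\in E_k$ be non-random, and let $\Theta_n$ be $(\lambda,\Delta_n)$-pinned with $\Delta_n=e^{-\epsilon k}(1+\|\theta_n\|)$. Then $\langle\theta_n,X\rangle$ does not converge in probability to $\langle\theta_0,X\rangle$.*

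*Proof.* Suppose that it does.

*Step 1: $\|\theta_n\|\le e^{o(k)}$.* By (Sym), both variables $\langle\theta_n-\theta_0,Z\rangle\pm J(\Theta_n-\Theta_0)(S)$ tend to zero in probability. Subtract them and use the independence of $J$ and $S$. It follows that $\Theta_n\to\Theta_0$ in measure on $[0,1]$.

The function $P_n(s)=\int_s^{s+1/k}\theta_n$ is a trigonometric polynomial of degree at most $k/2$. It equals $\Theta_n(s)-\Theta_n(s+1/k)$ on $[0,1-1/k]$. It is therefore bounded by a constant outside a set of measure $o(1)$, and (F4) gives $\|P_n\|_\infty\le e^{o(k)}$. Since $|\int_0^{1/k}e^{2\pi ijv}dv|\ge2/(\pi k)$ for $|j|\le k/2$, Parseval's identity gives $\|\theta_n\|\le\frac{\pi k}2\|P_n\|\le e^{o(k)}$.

*Step 2: a nearby function with many zeros.* Apply Lemma 1 with $\beta=3$ to the signed set that pins $\Theta_n$. The resulting $D$ has degree at most $2k$. Put $F=\Theta_n+2\Delta_nD$. Then $\sigma F>0$ on the signed set, so $F$ has at least $\lambda k/L$ distinct zeros in each quiet block.

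Both $\Theta_n$ and $D$ extend to entire functions. Bounding the Fourier coefficients of $\theta_n$ and $D$ gives, uniformly for $|z|\le2$,
$$|\Theta_n(z)|\le e^{\pi k|\operatorname{Im}z|+o(k)},\qquad|D(z)|\le e^{4\pi k|\operatorname{Im}z|+o(k)} .$$
Fix $h>0$ with $8\pi h\le\epsilon$ and $2h<1-b$. For $|z|\le2$ and $|\operatorname{Im}z|\le h$ we get
$$|F(z)-\Theta_n(z)|\le e^{-\epsilon k/2+o(k)},\qquad|F(z)|\le e^{\pi k|\operatorname{Im}z|+o(k)}.\tag{4}$$

*Step 3: choice of the point in the disc.* Consider $g$ from (F5) and put $v=1-u$. On $[-1,-u]$ we have $1+ut\le2v$, so
$$\int_{-1}^{-u}g\le\int_0^v\log(2v/y)\,dy=v(1+\log2).$$
On $(-u,1]$ we have $g(t)=\log\big(1+v\frac{1-t}{t+u}\big)$. Since $\int_{-1}^1\frac{1-t}{1+t}\,dt=\infty$, Fatou's lemma gives $v^{-1}\int_{-u}^1g\to\infty$ as $u\to1$.

As $\lambda>1$, we can therefore fix $u$ with $\int_{-1}^1g<\lambda\int_{-u}^1g$. We then fix $0<r<\min(b,h)$ so small that
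$$c:=\lambda\int_{-u+r/h}^1g-\int_{-1}^1g>0 .$$

*Step 4: the contradiction.* Fix $x\in(b-r,b)$ and apply (F5) to $f(w)=F(x+uh+hw)$, so that $f(-u)=F(x)$. The interval $[-u+r/h,1]$ corresponds to a subinterval of $(b,1)$, and $g$ is continuous and nonnegative on it. In the variable $w$, blocks have length $1/(Lh)\to0$. So the zeros from Step 2 satisfy
$$\sum_jg(t_j)\ge\lambda kh\int_{-u+r/h}^1g-o(k).$$
By (4) and (F5), $\int\log|f|\,d\omega\le kh\int_{-1}^1g+o(k)$. Hence $\log|F(x)|\le-chk+o(k)$.

By (4) again, $\Theta_n(x)\to0$ for every $x\in(b-r,b)$. But $\Theta_n\to\Theta_0$ in measure, and $\Theta_0\ne0$ on a nonempty open subset of $(b-r,b)$. This is a contradiction. □

Lemma 4 and Proposition 2 hold equally along subsequences.

*Proof of Theorem 2(b).* Since $\kappa>2$, there are $\epsilon>0$ and a subsequence along which $\liminf\kappa_n(2\epsilon)>2$. With $T=T_n(\epsilon)$,
$$\kappa_n(2\epsilon)\le\frac nk\mathsf P(|J|>T)+e^{-\epsilon k}\kappa_n(\epsilon).$$
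Along a further subsequence, one of two cases holds throughout.

- If $\kappa_n(\epsilon)\le k^2$, the last term tends to zero. Then Lemma 4(i) applies for some $\lambda>1$, and $n/T=ke^{-\epsilon k}$.
- If $\kappa_n(\epsilon)>k^2$, then $n\mu(T)/(k^2T)=\kappa_n(\epsilon)/k\to\infty$. Then Lemma 4(ii) applies, and $\mu(T)\ge e^{\epsilon k}$.

Also $Q_n(\hat\theta)\le M_n(\hat\theta)+\|\hat\theta\|\overline{\|Z\|}\le\log2+\|\hat\theta\|\overline{\|Z\|}$. So in both cases there is $\lambda>1$ such that, with high probability, $\hat\Theta$ is $(\lambda,e^{-\epsilon k/2}(1+\|\hat\theta\|))$-pinned.

If the estimate were consistent, we could select realizations $\theta_n$ of $\hat\theta$ that are pinned in this way and satisfy $\mathsf E|p_{\theta_n}(X)-p_{\theta_0}(X)|\to0$. Then $\langle\theta_n,X\rangle\to\langle\theta_0,X\rangle$ in probability, contrary to Proposition 2. □

### 5.7. Proof of Theorem 3

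*Step 1: the assumptions hold.* The variable $\langle\theta,X\rangle=\int\Theta\,dX$ is symmetric stable, with scale proportional to $(\int|\Theta|^\alpha)^{1/\alpha}$. This gives (FR).

By the Lévy–Itô decomposition, $X=X^0+\sum_{j\le N}\xi_j1_{[S_j,1]}$, with all ingredients independent. Here $\mathsf E\|X^0\|^2<\infty$, $N$ is Poisson, the $S_j$ are uniform, and the $\xi_j$ are symmetric with $\mathsf P(|\xi_j|>t)=t^{-\alpha}$ for $t\ge1$.

Let $J$ be the $\xi_j$ of largest modulus, $S$ its time, and $Z$ the rest of the path. If $N=0$, take $J=0$ and an independent uniform $S$. Then $S$ is independent of $(Z,J)$, and (Sym) holds. Moreover
$$\|Z\|\le\|X^0\|+\sum_{i<j\le N}\min(|\xi_i|,|\xi_j|),$$
which is integrable because $2\alpha>1$. Thus (J) holds, with $\mathsf P(|J|>t)\asymp t^{-\alpha}$.

Consequently $\mu(t)\asymp t^{1-\alpha}$ for $\alpha<1$, and $\mu(t)\asymp\log t$ for $\alpha=1$. If $k/a_n\to\infty$, then $\kappa=0$ by (1), and Theorem 2(a) proves part (a).

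For (b), pass to a subsequence with $k=O(a_n)$. The classifier depends only on the direction of $\hat\theta$, so we need a pinning level proportional to $\|\hat\theta\|$.

*Step 2: two scales.* Apply Lemma 3 with $\eta=\|\Theta_0\|_\infty/4$. Then $|V_k|\ge\eta$ on a fixed interval $I$. Let $T=(n/k^3)^{1/\alpha}$, so that
$$n\mu(T)/T\ge n\mathsf P(|J|>T)\asymp k^3 .\tag{5}$$
Since $\log\mu(T)\asymp a_n$, we may decrease the $\epsilon$ of Lemma 3 so that $\mu(T)\ge e^{2\epsilon k}$. Define $x<T$ by $\mu(x)=e^{-\epsilon k}\mu(T)$. Then $\mu(x)\to\infty$.

As $\mu(t)/t$ is nonincreasing, (5) gives $n\mu(x)/x\to\infty$. By Chebyshev's inequality, for every fixed $A\ge1$ and interval $I'\subset[0,1]$,
$$\overline{\min(|J|,Ax)1_{I'}(S)}=(1+o_p(1))\,|I'|\,\mu(Ax).\tag{6}$$
Next, $\mathsf P(\max_i|J_i|>k^8T)=O(k^{3-8\alpha})\to0$ and $\mu(k^8T)\le k^8\mu(T)$. By Markov's inequality, $\overline{|J|}\le k^9\mu(T)$ with high probability. Hence
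$$e^{-4\epsilon k}\,\overline{|J|}=o_p(\mu(x)).\tag{7}$$

*Step 3: the estimate is not too short.* The function $\log2-\ell$ is concave, increasing, $1$-Lipschitz and less than $1$. It vanishes at $0$ with slope $1/2$, and exceeds $1/3$ at $1$. Therefore
$$\tfrac13\min(|v|,1)-2v^-\le\log2-\ell(v)\le\min(|v|,1)-\tfrac12v^- .$$
The lower bound and $(YJV_k(S))^-\le U^-$ give
$$x\big(\log2-M_n(\theta_k/x)\big)\ge\tfrac13\overline{\min(|JV_k(S)|,x)}-2\overline{U^-}-\|\theta_k\|\overline{\|Z\|}-e^{-4\epsilon k}\overline{|J|}.$$
By (3), (6), (7) and the first claim of Proposition 1, there is $c_1>0$ such that with high probability
$$\log2-M_n(\hat\theta)\ge c_1\mu(x)/x.\tag{8}$$
The upper bound gives, whenever $\|\theta\|\le\delta$,
$$\log2-M_n(\theta)\le\delta\Big(\overline{\|Z\|}+\overline{\min(|J|,1/\delta)}\Big)-\tfrac12Q_n(\theta).\tag{9}$$

The growth of $\mu$ lets us fix $A\ge1$ with $2\mu(Ax)/A<c_1\mu(x)$. By (6), with high probability the bracket in (9) is at most $2\mu(Ax)$ for all $\delta\ge1/(Ax)$.

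If $\|\hat\theta\|\le1/(Ax)$, then (9) with $\delta=1/(Ax)$ contradicts (8). So $\|\hat\theta\|>1/(Ax)$, and (9) with $\delta=\|\hat\theta\|$ gives
$$Q_n(\hat\theta)\le4\mu(Ax)\|\hat\theta\|\le4Ae^{-\epsilon k}\mu(T)\|\hat\theta\| .$$
By (5) and Lemma 4(ii), with high probability $\hat\theta\ne0$ and $\hat\Theta$ is $(3/2,e^{-\epsilon k/2}\|\hat\theta\|)$-pinned. This property is preserved when $\hat\theta$ is multiplied by a positive number.

*Step 4: the direction is wrong.* Suppose that the classifier is consistent. Select realizations $\theta_n\ne0$ of $\hat\theta$ that are pinned as above and satisfy $\operatorname{err}(\theta_n)\to\operatorname{err}(\theta_0)$. Rescale them so that $\langle\theta_n,X\rangle$ has the law of $\langle\theta_0,X\rangle$. Since
$$\operatorname{err}(\theta_n)-\operatorname{err}(\theta_0)=\mathsf E|2p_{\theta_0}(X)-1|\,1_{\{\langle\theta_n,X\rangle\langle\theta_0,X\rangle<0\}},$$
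the probability of opposite signs tends to zero.

The pairs $(\langle\theta_n,X\rangle,\langle\theta_0,X\rangle)$ are tight. Let $\zeta=(\zeta_1,\zeta_2)$ be any limit in distribution. Then $\mathsf P(\zeta_1\zeta_2<0)=0$. For an independent copy $\zeta'$ and all real $s,t$, the vector $s\zeta+t\zeta'$ has the law of $(|s|^\alpha+|t|^\alpha)^{1/\alpha}\zeta$.

If the support of $\zeta$ contained two linearly independent vectors, it would therefore contain a positive multiple of $(1,-1)$, which is impossible. So it lies on a line through the origin. The two marginals are equal and non-degenerate, and $\zeta_1\zeta_2\ge0$, so $\zeta_1=\zeta_2$.

Thus $\langle\theta_n,X\rangle\to\langle\theta_0,X\rangle$ in probability, contrary to Proposition 2. The classifier is inconsistent, and hence so is the estimate. □

## References

Berrendero, J. R., Bueno-Larraz, B. & Cuevas, A. (2023). On functional logistic regression: some conceptual issues. *TEST* **32**, 321–349.

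Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

Boente, G. & Valdora, M. (2023). Robust estimation for functional logistic regression models. arXiv:2308.02786.

Borwein, P. & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Candès, E. J. & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27–42.

Chardon, H., Lerasle, M. & Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326–334.

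Croux, C., Flandre, C. & Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statist. Probab. Lett.* **60**, 377–386.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

Devroye, L. & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

Geman, S. & Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10**, 401–414.

Kalogridis, I. (2023). Robust and adaptive functional logistic regression. arXiv:2305.01350.

Kazakeviciute, A. & Olivo, M. (2018). Consistency of logistic classifier in abstract Hilbert spaces. *Electron. J. Stat.* **12**, 4487–4516.

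Kopotun, K. A., Leviatan, D., Prymak, A. & Shevchuk, I. A. (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surv. Approx. Theory* **6**, 24–74.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Wong, W. H. & Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.
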